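# Fixed Specifications Meet Costs: Exact Bounds and the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric LTL with costs (cPLTL) bounds the scope of temporal operators by accumulated cost. For a fixed formula, it takes polynomial time to decide whether a system or a player can meet *some* bound. We ask how hard it is to meet a *given* bound when the formula is fixed and all numbers are written in binary.

Model checking takes polynomial time for every fixed formula with one cost function and one kind of parameterized operator. Dropping either restriction yields PSPACE-complete formulas. For games with one cost function, we classify request-response specifications whose responses are partially ordered. Depending on the order, they are in P, NP-complete, or EXPTIME-complete. In the middle case, adding an LTL conjunct yields every level of the polynomial hierarchy. Two independent request-response pairs together with a satisfiable parity condition on $k$ consecutive priorities are $\Sigma_k^p$-complete if the largest priority is even, and $\Pi_k^p$-complete if it is odd.

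## 1 Introduction

The formula $\mathbf G(q\to\mathbf F_{\le x}\,p)$ raises two questions about a system: is there a value of $x$ for which it holds, and does it hold for the value we can afford? Alur et al. [1] introduced such parameterized operators to measure time. Kupferman et al. [13] showed how to reduce the first question to one about LTL.

Zimmermann [20] let the operators measure cost instead. He proved that the first question for the resulting logic cPLTL is no harder than for LTL, both in model checking and in games. His algorithms only need to know which weights are zero. For optimal bounds he assumed unary weights and left the binary case open.

These results count the formula as part of the input, and its contribution hides that of the weights. In the theory of LTL one separates the two by fixing the formula [15]. Model checking and solving games then take polynomial time, and by the reductions of [20] so does the first question for cPLTL. We study the second question for fixed formulas.

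The closest earlier results let the specification grow. Meeting a given bound is PSPACE-complete in parity games with costs [18]. It is EXPTIME-complete in Streett games with costs [18] and in request-response games with costs [17]. These lower bounds already hold for unit weights, and they use an unbounded number of colors or pairs. Laroussinie et al. [14] studied the combined complexity of model checking graphs with binary durations. Problems with few clocks and binary numbers are often hard [8, 11], but those reductions test numbers for equality. A conjunction of request-response conditions over one cost function has no such tests: it only ever asks for less cost.

**Our contribution.** First, we show that model checking takes polynomial time for every fixed formula that has one cost function and only one kind of parameterized operator. With two cost functions, or with both kinds of operators, there are PSPACE-complete formulas (Theorem 1).

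Second, we classify games with one cost function for a family of specifications that ranges from nested requests, as in parity conditions, to independent ones, as in Streett conditions (Theorem 2). Nested requests can be handled in polynomial time, even together with any fixed LTL formula. For two independent requests, the number of priorities of an accompanying parity condition determines the exact level in the polynomial hierarchy. For example,
$$\mathbf G(q_1\to\mathbf F_{\le x}\,p_1)\wedge\mathbf G(q_2\to\mathbf F_{\le x}\,p_2)\wedge\psi$$
is NP-complete for $\psi=\mathtt{tt}$, $\Sigma_2^p$-complete for $\psi=\mathbf{GF}\,r$, and $\Pi_2^p$-complete for $\psi=\mathbf{FG}\,r$. The lower bounds rest on a subgame whose cost under optimal play reproduces the age of a pending request.

Third, we apply these results to optimization. In particular, optimal bounds in parity games with costs can be computed in polynomial time for binary weights and any fixed number of colors.

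## 2 Parametric LTL with Costs

We follow [20]. Formulas are given by
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\mathbf U\varphi\mid\varphi\mathbf R\varphi\mid\mathbf F_{\le z}\varphi\mid\mathbf G_{\le z}\varphi .$$
They are evaluated on traces whose steps carry costs in $\mathbb N$, with respect to a valuation $\alpha$ of the variables in $\mathbb N$. The formula $\mathbf F_{\le z}\varphi$ holds at position $n$ if $\varphi$ holds at some $n'\ge n$ such that the cost from $n$ to $n'$ is at most $\alpha(z)$. The operator $\mathbf G_{\le z}$ is its dual, so negations can be pushed to the atoms.

No variable may parameterize both kinds of operators. The fragments $\mathrm{cPLTL}_{\mathbf F}$ and $\mathrm{cPLTL}_{\mathbf G}$ use only the indicated kind. In mult-cPLTL there are several cost functions, and the operators $\mathbf F_{\le_i z}$ and $\mathbf G_{\le_i z}$ refer to the $i$-th one.

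A transition system is a finite graph without dead ends that has an initial vertex, labeled vertices, and weighted edges. In an arena, the vertices are also divided between Player 0 (she) and Player 1 (he). In [20], a special proposition indicates whether the last edge had positive cost. Our lower bounds do not use it, and it can be supplied by duplicating vertices.

Every formula $\varphi$ defines two problems. The weights and $\alpha$ are written in binary.

- $\mathrm{MC}(\varphi)$: given a transition system and $\alpha$, do all its traces satisfy $\varphi$ with respect to $\alpha$?
- $\mathrm{Game}(\varphi)$: given an arena and $\alpha$, can Player 0 enforce $\varphi$ with respect to $\alpha$?

We use the standard translations of LTL into nondeterministic Büchi automata and deterministic parity automata. A parity condition holds if the largest priority seen infinitely often is even. All intervals consist of integers.

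## 3 Model Checking

**Theorem 1.**

1. *$\mathrm{MC}(\varphi)$ is in P for every formula $\varphi$ of $\mathrm{cPLTL}_{\mathbf F}$ or $\mathrm{cPLTL}_{\mathbf G}$.*
2. *$\mathrm{MC}(\varphi)$ is in PSPACE for every mult-cPLTL formula. It is PSPACE-hard for some cPLTL formula. For each kind of parameterized operator, it is also PSPACE-hard for some formula over two cost functions that uses only that kind.*

We first remove the parameters. Let $\chi=\neg\varphi$ have the parameterized subformulas $\theta_1,\dots,\theta_k$. A *marking* of a trace adds fresh propositions $r_i$ (reset) and $c_i$ (check), such that $c_i$ implies $r_i$ and every $r_i$ holds at position $0$.

Consider a position $n'>0$ marked $c_i$, and the cost to $n'$ from the last earlier position marked $r_i$, measured in the cost function of $\theta_i$. The marking is *valid* if this cost is always at most $\alpha(z)$ when $\theta_i=\mathbf F_{\le z}\psi$, and always greater than $\alpha(z)$ when $\theta_i=\mathbf G_{\le z}\psi$.

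Define an LTL formula $\chi'$ by recursively replacing each $\theta_i$ as follows:
$$(\mathbf F_{\le z}\psi)'=\psi'\vee\mathbf X\big(\neg r_i\,\mathbf U\,(c_i\wedge\psi')\big),$$
$$(\mathbf G_{\le z}\psi)'=\mathbf G\psi'\vee\psi'\,\mathbf U\,\big(r_i\wedge\psi'\wedge\mathbf X(\psi'\,\mathbf U\,c_i)\big).$$

**Lemma 1.** *A trace satisfies $\chi$ with respect to $\alpha$ if and only if some valid marking of it satisfies $\chi'$.*

*Proof.* On a valid marking, each translated subformula implies the original one, by induction. Indeed, suppose a replacement holds at $n$ by virtue of a check at $n'$. In the first case the last reset before $n'$ is at or before $n$, so the cost from $n$ to $n'$ is at most $\alpha(z)$. In the second case it is at or after $n$, so that cost exceeds $\alpha(z)$, while $\psi'$ holds on $[n,n')$.

For the converse, place $r_i$ at position $0$. Also place $r_i$ at $n$, and both $r_i$ and $c_i$ at $n'$, for the following pairs $n<n'$.

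- If $\theta_i=\mathbf F_{\le z}\psi$, take the maximal intervals $[n,n')$ on which $\theta_i\wedge\neg\psi$ holds. They are finite, and $\psi$ holds at $n'$.
- If $\theta_i=\mathbf G_{\le z}\psi$, take each $n'$ violating $\psi$. Pair it with the last $n<n'$, if there is one, such that $\theta_i$ holds at $n$ and $\psi$ holds on $[n,n')$.

No $r_i$ lies strictly between the positions of a pair, so the marking is valid. By induction, every subformula implies its translation on this marking. ∎

Take the product of the system, all choices of marks, and a Büchi automaton for $\chi'$. An edge *resets* or *checks* clock $i\in[1,k]$ according to the marks of its target. Edges from a fresh initial vertex reset all these clocks and check none. Edges into accepting states reset an extra clock $0$, which is never checked.

Call a finite or infinite path *valid* if it passes every check that is preceded, within the path, by a reset of the same clock. By Lemma 1, the system violates $\varphi$ exactly if some valid initial path resets clock $0$ infinitely often.

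The *profile* of a finite valid path consists of:

- its endpoints, the set $Z$ of clocks it resets, and the set of clocks whose first reset is a check;
- its total cost and, for each $i\in Z$, the cost up to and including the first edge resetting $i$ and the cost after the last such edge.

All numbers are truncated at $\max_z\alpha(z)+1$. The profiles of two valid paths determine whether their concatenation is valid and, if so, its profile.

Now suppose that there is one cost function and that all checks are upper bounds. A path *dominates* another if their profiles agree in the first item and none of its numbers is larger. If all checks are lower bounds, replace "larger" by "smaller". In both cases, replacing a factor of a valid path by a dominating one yields a valid, dominating path.

**Lemma 2.** *In these two cases, and for fixed $k$, one can compute in polynomial time, for each $Z$, the profiles of a set $R_Z$ of valid paths with reset set $Z$ that dominates every valid path with reset set $Z$.*

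*Proof.* Call a walk between two vertices *optimal* if its truncated cost is least (for upper bounds) or greatest (for lower bounds). Optimal costs are computable in polynomial time. The greatest cost is the truncation value if the walk can visit a positive cycle. Otherwise it is found in the acyclic graph of strongly connected components. This yields $R_\emptyset$, in which we allow empty paths.

Let $Z\ne\emptyset$, and let $R$ be the union of the sets $R_{Z'}$ for $Z'\subsetneq Z$. A *chunk* is a valid path $\rho e$ with reset set $Z$, where $\rho\in R$ and $e$ is an edge. Let $H_Z$ be the graph on chunks that has an edge wherever the concatenation is valid.

Given a valid path with reset set $Z$, repeatedly cut off the shortest prefix that resets all of $Z$. Without its last edge, such a prefix resets a proper subset of $Z$, and so does the final remainder. By induction, the path is dominated by a valid path $\pi_1\cdots\pi_r\rho$ with chunks $\pi_j$, $r\ge1$, and $\rho\in R$.

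Every chunk resets all of $Z$. Hence such a sequence is valid exactly if every two consecutive factors form a valid path. Its profile is determined by $\pi_1$, $\pi_r$, $\rho$, and its total cost. So for each triple $(\pi_1,\pi_r,\rho)$ with $\pi_r\rho$ valid, it suffices to keep one optimal walk from $\pi_1$ to $\pi_r$ in $H_Z$, where chunks are weighted by their cost. There are polynomially many triples, and the induction has constant depth. ∎

*Proof of Theorem 1.* (1) Consider a valid initial path, and suppose the set $Z$ of clocks it resets infinitely often contains $0$. Cut off a prefix after which no other clock is reset, and factor the rest as above. This shows that such a path exists exactly if there are $Z\ni0$, an initial path $\rho$ in some $R_{Z'}$, and an infinite walk $\pi_1\pi_2\cdots$ in $H_Z$ with $\rho\pi_1$ valid. This can be tested in polynomial time.

(2) For membership, search for an accepting lasso on the fly, storing the truncated value of each clock.

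For hardness we use bounded one-counter automata. The counter ranges over $[0,B]$ and starts at $0$. A transition $(\ell,d,\ell')$ adds $d\in[-B,B]$. Reachability of a given location is PSPACE-complete for binary numbers [8]. The guards and the target value allowed in [8] can be simulated by additions and subtractions. As in the connection with two-clock timed automata [10], we pass the counter between overlapping intervals.

A *guess* is a chain of $O(\log B)$ binary choices whose possible total costs are exactly $[0,B]$. Each location $\ell$ has two guesses. The guess $A_\ell$ has its entry labeled $q_1$ and its exit labeled $p_2$. The guess $\bar A_\ell$ has its entry labeled $q_2$ and its exit labeled $p_1$. We add the following links, subdividing parallel edges:

- from $A_\ell$ to $\bar A_\ell$, of cost $B$;
- from $\bar A_\ell$ to $A_{\ell'}$, of cost $B-d$, for each transition $(\ell,d,\ell')$;
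- from the initial vertex, labeled $q_2$, to $A_\ell$ for the initial location $\ell$, of cost $2B$;
- from $\bar A_\ell$ for the target location $\ell$ to one more guess, of cost $B$. The exit of this guess is a sink labeled $p_2$ and $\mathit{goal}$.

A *window* runs from a $q_j$ to the next $p_j$. All windows cost exactly $2B$ if and only if the successive guesses are $n_0,B-n_0,n_1,B-n_1,\dots$, where $n_0=0$ and the $n_i$ follow the chosen transitions. Let
$$\varphi=\neg\big(\mathbf F\,\mathit{goal}\wedge\mathbf G(q_1\to\xi_1)\wedge\mathbf G(q_2\to\xi_2)\big),$$
where $\xi_j$ forces the window to cost $2B$. Then the system violates $\varphi$ exactly if the target is reachable.

With one cost function, take $\xi_j=\mathbf F_{\le z}p_j\wedge\mathbf G_{\le z'}\neg p_j$, with $\alpha(z)=2B$ and $\alpha(z')=2B-1$.

With two, let a choice between costs $w$ and $0$ have second costs $0$ and $w$, and let a link of cost $c$ have second cost $2B-c$. The two costs of every window then sum to $4B$. So we may take $\xi_j=\bigwedge_{i=1,2}\mathbf F_{\le_i z}p_j$ with $\alpha(z)=2B$, or $\xi_j=\bigwedge_{i=1,2}\mathbf G_{\le_i z}\neg p_j$ with $\alpha(z)=2B-1$. ∎

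## 4 Infinite Games

From now on there is one cost function. For a finite partial order $(I,\preceq)$, let
$$\varphi_I=\bigwedge_{i\in I}\mathbf G\Big(q_i\to\mathbf F_{\le x_i}\bigvee_{j\succeq i}p_j\Big).$$
Thus a response also answers all smaller requests. A *fork* is a possibly empty chain with two incomparable elements added on top. Let $\mathrm{par}_{l,h}$ be an LTL formula expressing the parity condition with priorities $[l,h]$, where fresh propositions assign a priority to each letter.

**Theorem 2.** *Fix a finite partial order $I$ and an LTL formula $\psi$.*

1. *If $I$ is a chain, then $\mathrm{Game}(\varphi_I\wedge\psi)$ is in P.*
2. *Let $I$ be a fork, let $\psi$ be recognized by a deterministic parity automaton with priorities $[l,h]$, and let $k=h-l+1$. Then $\mathrm{Game}(\varphi_I\wedge\psi)$ is in $\Sigma_k^p$ if $h$ is even, and in $\Pi_k^p$ if $h$ is odd. It is complete for this class if $\psi=\mathrm{par}_{l,h}$ and $[l,h]$ contains an even number, even when all variables have the same value. In particular, $\mathrm{Game}(\varphi_I)$ is NP-complete.*
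3. *If $I$ is neither a chain nor a fork, then $\mathrm{Game}(\varphi_I\wedge\psi)$ is in EXPTIME, and $\mathrm{Game}(\varphi_I)$ is EXPTIME-complete.*

This section proves the upper bounds. We call the elements of $I$ *clocks* and write $b_i=\alpha(x_i)$.

An *$I$-arena* assigns to each vertex $v$ a set $O(v)\subseteq I$ of *open* clocks. An edge $(v,v')$ *opens* the clocks in $O(v')\setminus O(v)$ and *closes* those in $O(v)\setminus O(v')$. We require that no $j\preceq i$ is open after an edge that closes $i$.

A *configuration* $(v,a)$ gives each open clock $i$ an age $a(i)\in[0,b_i]$. Initial ages are zero. A move first adds its cost to all ages. If a bound is now exceeded, there is a *timeout* and Player 0 loses. Otherwise, closed clocks are dropped and newly opened ones get age zero. A play is *live* if no clock stays open forever.

An arena becomes an $I$-arena by recording the pending requests in its vertices. A play then satisfies $\varphi_I$ exactly if it is live and has no timeout. Conversely, this equivalence holds in any $I$-arena if we label $v$ by $q_i$ when $i\in O(v)$, and by $p_i$ when no $j\preceq i$ is in $O(v)$.

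A *deadline game* is an $I$-arena with bounds in which Player 0 must avoid timeouts and satisfy a parity condition. Taking the product with a fixed automaton for $\psi$ and liveness reduces $\mathrm{Game}(\varphi_I\wedge\psi)$ to deadline games with a fixed number of priorities.

Configurations at the same vertex are ordered by comparing ages pointwise. The same moves from a smaller configuration lead to smaller configurations. Hence Player 0's winning region is downward closed.

We will solve these games round by round, using summaries like those for pushdown games [16]. Consider a game on a finite graph with a prefix-independent $\omega$-regular winning condition, where immediate wins and losses are modeled by sinks. Let a finite-state rule specify when a *round* ends. A round has at least one move. If it ends, it does so in a set $\Gamma$ of *checkpoints*, and the next round starts afresh there. Suppose that plays with infinitely many rounds are decided by a parity condition with priorities $[l,h]$.

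For $X_l,\dots,X_h\subseteq\Gamma$, let $\mathrm{Pre}(X_l,\dots,X_h)$ be the set of positions from which Player 0 can enforce the following. Either the round ends in $X_c$, where $c$ is its largest priority, or it never ends and she wins the play.

**Lemma 3.** *The winning checkpoints of Player 0 are*
$$X^*=\eta_hX_h\cdots\eta_lX_l.\ \Gamma\cap\mathrm{Pre}(X_l,\dots,X_h),$$
*where $\eta_c$ is $\nu$ for even $c$ and $\mu$ for odd $c$. Her winning region is $\mathrm{Pre}(X^*,\dots,X^*)$.*

*Proof.* By the game characterization of nested fixed points [2, 5], $X^*$ is her winning region in the following parity game. At $\gamma\in\Gamma$ she picks sets with $\gamma\in\mathrm{Pre}(X_l,\dots,X_h)$. Her opponent then picks a priority $c$ and the next position in $X_c$. Following a winning strategy of this game round by round wins the original game.

Single rounds are determined. Hence $\Gamma\setminus X^*$ is the dual fixed point of the corresponding operator for Player 1, and he wins from there by the same argument. The last claim follows from determinacy of the first round. ∎

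Our lattices have exponential height, so plain iteration is too slow. The next lemma computes fixed points in order of decreasing time, in the manner of Dijkstra's algorithm and Knuth's generalization of it [12].

Let $\mathcal L$ consist of the subsets of $V\times[0,S]$ that are downward closed in the second component, which we call *time*. Such a set is represented by one threshold per element of $V$. Put $X^-=\{(v,s):(v,s+1)\in X\}$. A monotone map $F:\mathcal L^r\to\mathcal L$ is *tame* if:

- (a) whether $(v,s)\in F(X_1,\dots,X_r)$ depends only on the elements of the arguments with time at least $s$;
- (b) $F(X_1,\dots,X_r)^-\subseteq F(X_1^-,\dots,X_r^-)$.

**Lemma 4.** *The least and the greatest fixed point of a tame map $F$ in one argument are tame in the others. Given an oracle for $F$, they can be evaluated in time polynomial in $|V|$ and the bit length of $S$.*

*Proof.* Constant maps and projections are tame, and tame maps are closed under composition. So the first claim follows by fixed-point iteration. For the second, fix the other arguments.

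Let $X_0=\emptyset,X_1,\dots$ be the iterates converging to the least fixed point $X^*$. If $X_r\ne X^*$, let $s$ be the largest time at which they differ. Then $X_{r+1}$ gains some $(v,s)$. Otherwise, by (a), all later iterates would agree with $X_r$ from time $s$ on. Moreover $(v,s+1)\notin X^*$, since otherwise it would lie in $X_r$, and so would $(v,s)$. Each iteration therefore makes one more threshold final, and $|V|$ iterations suffice.

Now let $X^*$ be the greatest fixed point. We maintain a set of *settled* vertices, initially empty, and the restriction $X$ of $X^*$ to them. Call $s$ *feasible* if there is a nonempty set $U$ of unsettled vertices with
$$U\times\{s\}\subseteq F\big(X\cup(U\times[0,s])\big).$$
The largest such $U$ is found by repeatedly deleting vertices that violate the inclusion. By (b) and monotonicity, the feasible times are downward closed.

If $s$ is feasible via $U$, then $X^*\cup(U\times[0,s])$ is contained in its image, so $U\times\{s\}\subseteq X^*$. Conversely, let $s$ be the largest time at which $X^*$ contains an unsettled vertex, and let $U$ be the set of these vertices. Then $X\cup(U\times[0,s])$ agrees with $X^*$ from time $s$ on, so $s$ is feasible by (a).

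Thus a binary search for the largest feasible time settles at least one more vertex. If no time is feasible, then $X=X^*$. ∎

Let $J\subseteq I$ be a downward closed chain. A *$J$-event* is a move that opens or closes a clock outside $J$. Let $\mathcal G$ be a deadline game and $T$ a downward closed set of configurations. The game $\mathcal G[J,T]$ is played like $\mathcal G$, but stops at the first $J$-event. Player 0 then wins if there was no timeout and the configuration reached is in $T$. Her winning region is again downward closed.

**Lemma 5.** *Fix $I$, $J$, and the number of priorities. Given an oracle for $T$, one can decide in polynomial time whether Player 0 wins $\mathcal G[J,T]$ from a given configuration.*

*Proof.* We use induction on $|J|$. Let $(v_0,a)$ be the configuration, and let $U=O(v_0)\setminus J$. Until the game stops, the clocks in $U$ stay open and age together.

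The checkpoints are the pairs $(v,s)$ with $O(v)=U$ and $0\le s\le S=\min_{i\in U}(b_i-a(i))$. Such a pair stands for the ages $a(i)+s$. If $U=\emptyset$, we put $S=0$ and keep $s=0$ throughout.

If $J=\emptyset$, a round is one move. Otherwise a round ends when a move closes the largest clock $j$ of $J$. No clock of $J$ is open after that move. A round interrupted by a $J$-event or a timeout counts as never ending, so all completed rounds end in checkpoints.

On checkpoints, $\mathrm{Pre}$ is tame. A round that starts at time $s$ ends at a time at least $s$, which gives (a). A strategy for $(v,s+1)$, used from $(v,s)$, produces the same plays with the ages in $U$ reduced by one. As $T$ is downward closed, this gives (b).

By Lemmas 3 and 4 and binary search, it remains to decide membership in $\mathrm{Pre}(X_l,\dots,X_h)$, for checkpoints and for $(v_0,a)$. This is immediate if $J=\emptyset$.

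Otherwise let $J'=J\setminus\{j\}$, and extend the arena to record the largest priority seen in the round. We define two downward closed sets $T_1$ and $T_2$. On configurations whose open clocks outside $J$ differ from $U$, both agree with $T$. Among the other configurations:

- $T_1$ contains those that lie below or equal an element of $X_c$, where $c$ is the recorded priority;
- $T_2$ contains those from which Player 0 wins $\mathcal G[J',T_1]$.

A $J'$-event that is not a $J$-event opens or closes $j$. Hence membership in $\mathrm{Pre}$ means winning $\mathcal G[J',T_1]$ if $j$ is open, and winning $\mathcal G[J',T_2]$ otherwise. At most two nested uses of the induction hypothesis decide this. ∎

*Proof of the upper bounds in Theorem 2.* For (1), apply Lemma 5 with $J=I$. For (3), solve the parity game on the exponentially many configurations.

For (2), let $1$ and $2$ be the maximal clocks. Take the product of the $I$-arena with the automaton for $\psi$, and prepend an initial vertex without open clocks. Player 0 must avoid timeouts and ensure both liveness and a parity condition with priorities $[l,h]$.

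Let a round last until a move closes clock $1$ and a later move closes clock $2$. A play with infinitely many rounds is live, so Lemma 3 applies. The checkpoints are the configurations in which no clock other than $1$ is open. They include the initial configuration. A downward closed set of checkpoints is given by one threshold per vertex.

For such sets, membership in $\mathrm{Pre}$ is decidable in polynomial time. To see this, record the largest priority of the round, and use a fixed parity automaton to judge a round that never ends. Both $I\setminus\{1\}$ and $I\setminus\{2\}$ are downward closed chains. The first part of a round contains at most two events for the former, and the second part at most two for the latter. So four nested uses of Lemma 5 suffice.

Finally, let $F$ be a monotone map on downward closed sets of checkpoints.

- We have $\gamma\in\nu X.F(X)$ exactly if some downward closed $X\ni\gamma$ has all its maximal elements in $F(X)$.
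- We have $\gamma\notin\mu X.F(X)$ exactly if, for some downward closed $X\not\ni\gamma$, no minimal element of the complement of $X$ is in $F(X)$.

Each condition guesses polynomially many bits and then makes polynomially many tests. By induction on $r$, membership in the $r$ innermost fixed points of Lemma 3 is in $\Sigma_r^p$ if the outermost of them is $\nu$, and in $\Pi_r^p$ if it is $\mu$. The case $r=k$ is the claim. ∎

## 5 The Copying Technique

For the lower bounds we store a number as the age of a clock. Every clock must eventually be closed, so the number has to be copied to another clock. We need a subgame whose cost equals the stored number up to a constant, although the age can only be tested from above, and only by ending the play.

The folding of maxima and minima used below, and its use for evaluating Boolean formulas, come from the work of Fearnley, Ibsen-Jensen and Savani on priced timed games [7]. The final correction resembles Berkowitz's treatment of slice functions [3]. Here these ideas turn the value of one clock into a cost that another clock records, so that the computation can be iterated.

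**Lemma 6.** *Let $\sigma\ge1$ be given in binary, and let $f:[0,2^m)\to\{0,1\}$, with $m\ge1$, be given by a Boolean circuit. For $n\in[0,\sigma2^m)$ put*
$$g(n)=\sigma\big(\lfloor n/\sigma\rfloor+f(\lfloor n/\sigma\rfloor)\big).$$
*In polynomial time one can construct $C\in\mathbb N$ and an acyclic arena with two terminal vertices, exit and test, such that for every such $n$:*

1. *Player 0 can force the play to reach exit with cost at most $C+g(n)$, or test with cost at most $C-n$.*
2. *Player 1 can force the play to reach exit with cost at least $C+g(n)$, or test with cost greater than $C-n$.*

*Proof.* We first build a circuit with the integer inputs $t$ and $-n$, whose gates take maxima, take minima, or add constants. Its output $Z$ will satisfy
$$Z\ge0\iff t\ge g(n).\tag{$*$}$$
Let $\sigma=1$ for now, and define
$$\begin{aligned}
P_m&=t-2^{m-1}, & Q_m&=-n+2^{m-1}-1,\\
P_j&=\max(P_{j+1},Q_{j+1})-2^{j-1}, & Q_j&=\min(P_{j+1},Q_{j+1})+2^{j-1}\qquad(1\le j<m),\\
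P_0&=\max(P_1,Q_1), & Q_0&=\min(P_1,Q_1)+1.
\end{aligned}$$
Then $P_j+Q_j=t-n-1$ for $j\ge1$, and $P_0+Q_0=t-n$. The differences $\Delta_j=P_j-Q_j$ satisfy $\Delta_m=t+n+1-2^m$ and $\Delta_j=|\Delta_{j+1}|-2^j$. If $|t-n|\le1$, induction gives $|\Delta_j|\le2^j$. Consequently $\{P_0,Q_0\}$ equals $\{-1,0\}$, $\{0\}$, and $\{0,1\}$ for $t=n-1$, $t=n$, and $t=n+1$, respectively.

Suppose $t=n$. For $j\ge1$ we have $P_j+Q_j=-1$, so exactly one of $P_j$ and $Q_j$ is nonnegative. From these $m$ sign bits one can recover $n$ in polynomial time, starting from $P_0=0$. Indeed, $P_j$ determines $\max(P_{j+1},Q_{j+1})$, the sum determines the minimum, and the sign bit tells which of the two is $P_{j+1}$. In the end, $n=P_m+2^{m-1}$.

We can therefore construct a Boolean circuit that decides $f(n)=0$ from the sign bits. Push its negations to the inputs. Replace the literals "$P_j\ge0$" and "$P_j<0$" by $P_j$ and $Q_j$, conjunctions by minima, and disjunctions by maxima. For $t=n$, the resulting gate $Y$ is nonnegative exactly if $f(n)=0$. Put
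$$Z=\max\big(\max(P_0,Q_0)-1,\ \min(P_0,Q_0,Y)\big).$$
This is negative for $t=n-1$ and nonnegative for $t=n+1$. For $t=n$ it is nonnegative exactly if $f(n)=0$. Since $Z$ is monotone in $t$, $(*)$ holds for all $t$.

For general $\sigma$, multiply all constants by $\sigma$, and first add $\sigma-1$ to the input $-n$. The map $u\mapsto\lfloor u/\sigma\rfloor$ turns each gate into the original one, and $\lfloor(\sigma-1-n)/\sigma\rfloor=-\lfloor n/\sigma\rfloor$. So the output is nonnegative exactly if $\lfloor t/\sigma\rfloor\ge g(n)/\sigma$, which is $(*)$.

We now turn the circuit into an arena. Give both inputs the index $0$, and index the other gates topologically by $1,\dots,r$, with the output last. Let $M$ bound the absolute values of the constants, and let $C=Mr$.

The play starts at the output and moves from gates to their arguments. Player 0 owns the maxima and Player 1 the minima. An edge from index $i$ to index $i'$ costs $M(i-i')-c\ge0$, where $c$ is the constant added by gate $i$, or $0$ if it adds none. The input $t$ is *exit*, and the input $-n$ is *test*.

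The constants along a complete play sum to $C$ minus its cost. So $Z$ is the minimax value of the input reached, plus $C$, minus the cost. Applying $(*)$ to $t=g(n)$ gives the first claim, and applying it to $t=g(n)-1$ gives the second. ∎

Let $1,2\in I$ be incomparable. Our arenas open only these two clocks, and possibly a clock $3$ with $3\not\preceq1$ and $3\not\preceq2$. Thus $1$ and $2$ can each be closed without closing the others. We use constants $D$ and $L$, chosen later, and the bounds $b_1=b_2=L$ and $b_3=2L$. There is a sink without open clocks, in which Player 0 wins. Edges whose cost is not specified cost zero.

A *test for $a(i)\le z$*, where $z\le b_i$, consists of two edges. The first closes the open clocks in $\{1,2\}\setminus\{i\}$. The second costs $b_i-z$ and leads to the sink. If $a(i)>z$, there is a timeout. If $a(i)\le z$ and all ages are at most $L$, there is none.

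Let $\{j,\bar\jmath\}=\{1,2\}$. If $j$ is open and $\bar\jmath$ is not, the *value* of the configuration is $a(j)-D$. Take $g$ and $C$ from Lemma 6, an *increment* $c\ge C-D$, and a *delay* $e\ge0$. The corresponding *step* from $j$ to $\bar\jmath$ consists of:

1. an edge of cost $e$ that opens $\bar\jmath$;
2. the arena of Lemma 6, with its vertex *test* followed by a test for $a(j)\le D+e+C$;
3. an edge of cost $D-C+c$ that leaves *exit* and closes $j$.

**Lemma 7.** *Let $n$ be in the domain of $g$, and let $n'=g(n)+c$.*

1. *Suppose the step is entered with value at most $n$ and with all ages at most $L-(e+D+n')$. Then Player 0 can avoid timeouts and either reach the sink, or complete the step with cost at most $e+D+n'$ and value at most $n'$.*
2. *Suppose it is entered with value at least $n$. Then Player 1 can force a timeout, or completion of the step with value at least $n'$.*

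*Proof.* Let $n_0$ be the value on entry and $w$ the cost incurred in the arena of Lemma 6. At *test*, the tested inequality reads $w\le C-n_0$. After *exit*, the new value is $w-C+c$. Each player uses the strategy for $n$ from Lemma 6. Under Player 0's strategy, the cost before any test is at most $e+D+n'$, so the ages stay at most $L$ until then. ∎

*Proof of the lower bound in Theorem 2(2).* Consider a sentence
$$\mathsf Q_ky_k\cdots\mathsf Q_1y_1\ \beta(y_k,\dots,y_1).$$
Here $\beta$ is a Boolean circuit, each $y_j$ ranges over $[0,R)$ for a power of two $R\ge 2$, and $\mathsf Q_j$ is existential exactly if $l+j-1$ is even. Deciding its truth is $\Sigma_k^p$-complete for even $h$ and $\Pi_k^p$-complete for odd $h$ [19].

We define functions $f_j:[0,R^{k-j})\to\{0,1\}$. Let $f_0(u)=0$ exactly if the base-$R$ digits of $u$ satisfy $\beta$. Let $f_j(u)$ be the minimum of $f_{j-1}(Ru+y)$ over $y\in[0,R)$ if $\mathsf Q_j$ is existential, and the maximum otherwise. The sentence is true exactly if $f_k(0)=0$.

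We use three kinds of *operations* on the value:

- $n\mapsto n+f_0(n)$, where $f_0$ is extended by zero;
- adding a constant of absolute value at most $R^k$;
- rounding down to a multiple of $R^j$.

Each is realized by a step from clock $1$ to clock $2$, followed by an identity step back. All delays are zero, and all domains contain $[0,R^k]$. Let $D$ be $R^k$ plus the largest constant $C$ used, and let $L=2(D+R^k)$. We will only apply Lemma 7 with $n,n'\in[0,R^k]$, so its condition on ages holds.

We build modules $M_0,\dots,M_k$, each with one entry and one exit, such that for all $u\in[0,R^{k-j})$:

- (A) If $f_j(u)=0$ and $M_j$ is entered with value at most $R^ju$, then Player 0 can force a win or an exit with value at most $R^ju$.
- (B) If $f_j(u)=1$ and $M_j$ is entered with value at least $R^ju$, then Player 1 can force a win or an exit with value at least $R^j(u+1)$.

The module $M_0$ is the operation $n\mapsto n+f_0(n)$. For $j\ge1$, the module $M_j$ contains one copy of $M_{j-1}$ and a *loop vertex* of priority $l+j-1$. The sink has an even priority, and all remaining vertices have priority $l$. A play that stays in $M_j$ and visits its loop vertex infinitely often is live, and its largest recurring priority is $l+j-1$. Put $\sigma=R^{j-1}$.

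*Existential case.* The module starts at the loop vertex, which belongs to Player 1. He either runs $M_{j-1}$ and returns, or leaves through the operation that rounds down to a multiple of $\sigma R$.

For (A), choose $y$ with $f_{j-1}(Ru+y)=0$. By induction, Player 0 either wins inside a run of $M_{j-1}$ or keeps the value at the loop vertex at most $\sigma(Ru+y)$. If Player 1 loops forever, she wins. If he leaves, the value is rounded to at most $\sigma Ru$.

For (B), we have $f_{j-1}(Ru+y)=1$ for all $y$. Player 1 loops $R$ times, using his strategies for $Ru,\dots,Ru+R-1$ in turn. Unless he wins on the way, he leaves with value at least $\sigma R(u+1)$.

*Universal case.* The module first adds $\sigma R$ and then reaches the loop vertex, which belongs to Player 0. She may subtract $\sigma$, run $M_{j-1}$, and return. Or she may leave, by adding $\sigma R-\sigma$ and rounding down to a multiple of $\sigma R$.

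For (A), we have $f_{j-1}(Ru+y)=0$ for all $y$. She loops $R$ times, using her strategies for $Ru+R-1,\dots,Ru$ in turn. Unless she wins on the way, the value is then at most $\sigma Ru$, and this bound also holds after she leaves.

For (B), choose $y$ with $f_{j-1}(Ru+y)=1$. Player 1 either wins inside an iteration or keeps the value at the loop vertex at least $\sigma(Ru+y+1)$. If she loops forever, he wins. If she leaves, the value becomes at least $\sigma R(u+1)$.

The whole arena starts with clock $1$ open and an edge of cost $D$, which produces the value $0$. It then runs $M_k$ and ends in a test for $a(1)\le D$. By (A) and (B), Player 0 wins exactly if $f_k(0)=0$. The construction takes polynomial time. Clock $3$ is not used, so all variables may be given the value $L$. ∎

*Proof of the lower bound in Theorem 2(3).* We first show that $I$ contains clocks $1,2,3$ as above. Suppose not. Then for every incomparable pair, each element of $I$ lies below or equals one of the two. So every incomparable pair is the set of maximal elements, and there is at most one such pair. Hence $I$ is a chain or a fork, a contradiction.

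We reduce from countdown games, which are EXPTIME-complete [11]. Such a game has transitions $(s,c,s')$ with $1\le c\le N$ and an initial position $(s_0,N)$, with numbers in binary. At $(s,n)$, Player 0 wins if $n=0$. Otherwise she picks a number $c\le n$ that labels a transition from $s$, and she loses if there is none. Player 1 picks a transition $(s,c,s')$, and the game continues at $(s',n-c)$.

Take $C$ from Lemma 6 for the identity function on a domain containing $[0,N]$. Put
$$D=C+N,\qquad K=N(D+N)+1,\qquad L=K(N+2).$$
For each state $s$ and each $j\in\{1,2\}$ there is a vertex $(s,j)$ of Player 0, at which the clocks $j$ and $3$ are open. She either enters a test for $a(j)\le D$, or names a number $c$ labeling a transition from $s$. In the latter case Player 1 has two options:

- He enters a test for $a(3)\le K(N-c+1)-1$.
- He picks a transition $(s,c,s')$. This leads to $(s',\bar\jmath)$ through an identity step with increment $-c$ and delay $Kc$.

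Initially only clock $1$ is open, and an edge of cost $D+N$ leads to $(s_0,1)$. There the value is $N$ and $a(3)=0$.

Suppose Player 0 wins the countdown game. She follows her winning strategy. When it is at $(s,n)$, she maintains a value of at most $n$ and
$$a(3)\le(N-n)(K+D+N)\le K(N-n+1)-1 .$$
Lemma 7 preserves this, because a step costs at most $Kc+D+n-c\le c(K+D+N)$. Its condition on ages holds because $N(K+D+N)$ and $KN+2(D+N)$ are both below $L$. Since she names only numbers $c\le n$, she passes every test of clock $3$. At $n=0$ she enters her own test and passes it.

Suppose Player 1 wins the countdown game. He maintains a position $(s,n)$ that is winning for him, a value of at least $n$, and $a(3)\ge K(N-n)$. In particular $n\ge1$, so she fails her own test. If she names $c>n$, he wins by testing clock $3$. Otherwise he follows his strategy, and Lemma 7 and the delay preserve the invariant. Since $n$ decreases, he eventually wins. ∎

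If $I$ is an antichain, the tests of clocks $1$ and $2$ may also close clock $3$ on their first edge. The reduction then works with $b_3=L$, that is, with a single variable.

## 6 Optimization Problems

Fix a $\mathrm{cPLTL}_{\mathbf F}$ formula with one variable. If some value of the variable suffices in a system or in a game, then so does a value that is linear in the number of vertices and in the largest weight [20, Corollaries 1 and 2]. By binary search, computing the least sufficient value is therefore equivalent to $\mathrm{MC}(\varphi)$ or $\mathrm{Game}(\varphi)$, respectively, under polynomial-time Turing reductions.

**Corollary 1.**

1. *For every fixed $\mathrm{cPLTL}_{\mathbf F}$ formula with one variable, the optimal bound in a transition system with binary weights is computable in polynomial time.*
2. *For every fixed number of colors, the optimal bound in a parity game with costs and binary weights is computable in polynomial time.*
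3. *For $\bigwedge_{i=1}^3\mathbf G(q_i\to\mathbf F_{\le x}\,p_i)$, the optimal bound in a game is computable in polynomial time for unary weights, but not for binary weights.*

*Proof.* Item 1 follows from Theorem 1. For item 3, unary weights give polynomially many configurations for every relevant bound. The binary case follows from the last remark of Section 5, since $\mathrm P\ne\mathrm{EXPTIME}$.

In item 2, every vertex has one color, and the winning condition is
$$\mathbf{FG}\bigwedge_{c\text{ odd}}\Big(c\to\mathbf F_{\le x}\bigvee_{c'>c,\ c'\text{ even}}c'\Big).$$
We adapt the iteration of [4, 9] to a given bound. Use the odd colors as a chain of clocks. By Lemma 5, compute the set $X$ of vertices from which Player 0, starting with fresh clocks, can avoid timeouts and satisfy the ordinary parity condition. Such plays satisfy the displayed formula.

If $X$ is empty, Player 1 wins everywhere by restarting his strategy after each timeout. He obtains either infinitely many timeouts or a violation of the parity condition. If $X$ is nonempty, declare Player 0's attractor to $X$ winning for her, remove it, and repeat. This is correct because the formula is prefix-independent. ∎

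## 7 Conclusion

With the specification fixed and the weights in binary, the difficulty of meeting a cost bound depends on the shape of the specification. With one cost function and one kind of parameterized operator, model checking is always polynomial. In games, nested requests are polynomial as well. Two independent requests let the players pass a number back and forth, and each priority of an additional parity condition then contributes one quantifier block. A third request that is answered by neither of their responses raises the complexity to EXPTIME.

Our classification of games covers the formulas $\varphi_I$ and their conjunctions with parity conditions. For other LTL conjuncts we only proved upper bounds. It remains open to classify all fixed cPLTL formulas. The degrees of our polynomials also grow quickly with the formula, and we do not know how much of this growth is necessary.
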